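# EXCHANGE BARRIERS IN EXPERIMENTAL DESIGN FROM ONE TELESCOPING IDENTITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A batch of measurements can be suboptimal even though no small exchange improves it. For paired designs with cycle-structured nuisance, Anonymous (2026) proved that improving a complete-pair batch takes $\Theta(\min\{b,1+\sqrt t\})$ replacements, for budget $b$ and nuisance strength $t$. We give a simpler proof of this theorem, with all its explicit constants. The risk of a batch splits into a fixed gain for each singly purchased pair and a nonnegative energy, which makes the global optimum immediate. One identity in two real variables then gives both exchange bounds: dropping a square yields the obstruction, and making that square vanish yields the construction. The proof needs no Gaussian conditioning, Schur complement, comparison of matrix inverses, or boundary-value problem.

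## 1 INTRODUCTION

Exchange algorithms improve an experimental design by replacing a few measurements at a time. When measurements are useful only in combination, such an algorithm can stall. The question is how many replacements it needs in order to move again.

The main theorem of *Exchange Barriers and Exact Recovery in Experimental Design* (Anonymous, 2026, Theorem 4.6) answers this for paired designs on a cycle. From any batch of complete pairs, the smallest improving exchange has size

$$r_*=\Theta_{a,\delta}\big(\min\{b,1+\sqrt t\}\big),$$

with explicit thresholds on both sides.

We prove the full statement (Theorem 3.1) from two elementary lemmas. Lemma 2.1 shows that a batch with $p$ singly purchased pairs improves on the start exactly when its energy is below $gp$, for a constant $g$. Lemma 3.2 bounds the energy along a path and identifies when the bound is attained. An arc of singles gains in proportion to its length and pays $O(\sqrt t)$ at each end, which explains the square root. The exact-optimum theorem of Anonymous (2026, Theorem 4.3) also follows (Corollary 2.2 and Appendix A). Table 1 compares the two proofs.

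Table 1: **Steps in the two proofs.**

| step | Anonymous (2026) | this paper |
|---|---|---|
| risk formula | two conditioning steps, a Schur complement, and its variational form | one substitution in least squares |
| global optimum | matrix bound on an inverse, then optimization over batch types | the energy is nonnegative |
| obstruction | interpolation inequality, two-case minimization, matrix bound on an inverse | Lemma 3.2 and a scalar quadratic |
| construction | comparison of inverses, then solving, summing and estimating a tridiagonal system | equality case of Lemma 3.2 |

**Position within earlier work.** Madan et al. (2019) and Lau & Zhou (2022) analyze exchange algorithms for general designs. For the cycle law, the only earlier proof we know is that of Anonymous (2026, Appendix A.18). We keep two of its ideas: sliding an arc until it is balanced, and using an unpurchased pair to control the largest coefficient.

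The least-squares form of the risk is standard. It underlies the reformulation of Sagnol & Pauwels (2018), and Anonymous (2026, Theorem A.3) uses it for witness selection. Lemma 3.2 is a finite-path form of a sharp inequality that Ilyin et al. (2014, equation (2.7) and Lemma 2.2) derive from a Green's function. Writing an energy as a square plus a telescoping term is the device of Bogomol'nyi (1976) and Modica & Mortola (1977). Our contribution is the decomposition in Lemma 2.1 and the observation that, after it, one identity gives both thresholds. None of these earlier results is assumed below.

## 2 RISK, ENERGY, AND GLOBAL OPTIMA

Fix $a>0$ and an even budget $b\ge4$. Let $u_1,\dots,u_b$ be orthonormal, and let $v_1,\dots,v_b$ be orthogonal to all of them, with Gram matrix $C$. The candidates, target and risk are

$$x_j^\pm=\sqrt a\,u_j\pm v_j,\qquad q=b^{-1/2}\sum_{j=1}^b u_j,\qquad R(S)=q^\top(I+X_S^\top X_S)^{-1}q .$$

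A *batch* $S$ consists of $b$ candidates, which form the rows of $X_S$. Put $\delta=\lambda_{\min}(C)$ and

$$\epsilon=a-\delta,\qquad d=\delta+\tfrac12,\qquad c=1+a+\delta,\qquad g=\frac{c\epsilon}{c+\epsilon}=\frac{c\epsilon}{1+2a}.$$

Let $F$, $P$, $Z$ be the sets of indices $j$ for which $S$ contains two, one, or none of $x_j^\pm$. Write $p=|P|$, and let $s_j=\pm1$ be the purchased sign for $j\in P$. The budget forces $|F|=|Z|=(b-p)/2$. A *complete-pair batch* is one with $p=0$. Define the *energy* of $S$ by

$$\mathcal E(S)=\min_{z\in\mathbb R^b:\ z_Z=0}E(z),\qquad E(z)=c\sum_{j\in P}(z_j-s_j)^2+d\sum_{j\in F}z_j^2+z^\top(C-\delta I)z .$$

All three terms of $E$ are nonnegative.

**Lemma 2.1 (Gain and energy).** *With $R_0=(1+a)/(1+2a)$, every batch satisfies*

$$R(S)=R_0+\frac{a}{bc^2}\big(\mathcal E(S)-gp\big).\tag{1}$$

*Proof.* We start from the least-squares formula

$$R(S)=\min_w\ \big[\|q-X_S^\top w\|^2+\|w\|^2\big].$$

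To check it, put $\beta=(I+X_S^\top X_S)^{-1}q$. At $w=X_S\beta+e$, the objective equals $q^\top\beta+\|X_S^\top e\|^2+\|e\|^2$.

Write the coefficient of $x_j^\pm$ as $\frac{\sqrt{a/b}}{2c}(y_j\pm z_j)$, and require it to vanish for unpurchased rows. Then $b$ times the objective is

$$\sum_{j=1}^b\Big[\Big(1-\frac{ay_j}{c}\Big)^2+\frac a{c^2}\Big(\frac{y_j^2}2+dz_j^2\Big)\Big]+\frac a{c^2}\,z^\top(C-\delta I)z .$$

- For $j\in Z$, we have $y_j=z_j=0$, and the bracket is $1$.
- For $j\in F$, the variable $y_j$ is free, and minimizing over it leaves $\frac1{1+2a}+\frac a{c^2}dz_j^2$.
- For $j\in P$, we have $y_j=s_jz_j$. Since $a+\frac12+d=c$, the bracket is $1-\frac ac+\frac ac(z_j-s_j)^2$.

The constants $1$ and $\frac1{1+2a}$ occur equally often and average to $R_0$. Hence

$$bR(S)=(b-p)R_0+p\Big(1-\frac ac\Big)+\frac a{c^2}\mathcal E(S).$$

Finally, $R_0-(1-\frac ac)=\frac ac-\frac a{c+\epsilon}=\frac{a}{c^2}g$. □

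**Corollary 2.2 (Global optimum).** *Every complete-pair batch has risk $R_0$, which is optimal if $\delta\ge a$. If $\delta\le a$ and $Cs=\delta s$ for a sign vector $s$, the batch taking sign $s_j$ from each pair $j$ is optimal, with risk $(1+\delta)/(1+a+\delta)$.*

*Proof.* These batches have zero energy, by taking $z=0$ and $z=s$ respectively. Since $g$ has the sign of $a-\delta$, each also maximizes $gp$ over $0\le p\le b$ in its stated case. Apply (1). □

## 3 HOW LARGE MUST AN EXCHANGE BE?

An *$r$-exchange* replaces $r$ rows of a batch by $r$ rows outside it. It is *improving* if it strictly lowers the risk. Let $r_*$ be the least size of an improving exchange. Let $L$ be the Laplacian of the cycle on $b$ vertices, so that $z^\top Lz$ is the sum of $(z_i-z_j)^2$ over its edges.

**Theorem 3.1 (Exchange-size law; Anonymous, 2026, Theorem 4.6).** *Let $C=\delta I+tL$ with $t>0$ and $0\le\delta<a$, and start from any complete-pair batch. Put $K=\epsilon$ if $\epsilon\le d$, and $K=(\epsilon+d)^2/(4d)$ otherwise. Let $r$ be an integer with $1\le r<b/2$.*

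*(i) If $t\ge4Kr^2$, no exchange of size at most $r$ is improving.*

*(ii) An improving $r$-exchange can be found in polynomial time whenever*

$$2r>\frac{1+2a}{a-\delta}\left(\sqrt{1+\frac{4t}{1+a+\delta}}-1\right).\tag{2}$$

*(iii) Some exchange of size $b/2$ reaches the global optimum.*

*(iv) We have $r_*=\Theta_{a,\delta}(\min\{b,1+\sqrt t\})$, uniformly in $b$, $t$ and the starting batch.*

Both (i) and (ii) come from the following lemma.

**Lemma 3.2 (Energy along a path).** *For $t,m>0$, put $h_m=\frac12\big(\sqrt{1+4t/m}-1\big)$. All real $y_0,\dots,y_n$ satisfy*

$$\sum_{k=1}^n\big[t(y_{k-1}-y_k)^2+my_k^2\big]\ \ge\ mh_m\,(y_0^2-y_n^2),$$

*with equality for $y_k=\big(h_m/(h_m+1)\big)^k$.*

*Proof.* Write $h=h_m$, so that $t=mh(h+1)$. Comparing coefficients gives

$$t(x-y)^2+my^2=mh\,(x^2-y^2)+m\big(hx-(h+1)y\big)^2 .$$

Sum this over $(x,y)=(y_{k-1},y_k)$. The first term on the right telescopes. The second is nonnegative, and it vanishes for the stated sequence. □

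*Proof of Theorem 3.1.* By (1), a batch $S$ improves on the start exactly when $\mathcal E(S)<gp$.

**(i) The inequality excludes small exchanges.** Put $m=\min\{\epsilon,d\}$. Then $K=(\epsilon+m)^2/(4m)$, so the hypothesis reads $\sqrt{tm}\ge r(\epsilon+m)$. An exchange of size at most $r$ touches at most $2r$ pairs. Thus $p\le2r<b$, and $Z$ is nonempty. We may assume $p>0$, since $\mathcal E(S)\ge0$.

Take any $z$ with $z_Z=0$, and choose $j\in P$ with $z_j^2$ largest. Apply Lemma 3.2 to the two paths around the cycle from $j$ to a fixed vertex of $Z$. Adding the two inequalities, and then adding $mz_j^2$ to both sides, gives

$$t\,z^\top Lz+m\|z\|^2\ \ge\ m(2h_m+1)z_j^2\ \ge\ 2\sqrt{tm}\,z_j^2\ \ge\ 2r(\epsilon+m)z_j^2\ \ge\ (\epsilon+m)\|z_P\|^2 .$$

Subtracting $m\|z_P\|^2$ and using $m\le d$ yields $t\,z^\top Lz+d\|z_F\|^2\ge\epsilon\|z_P\|^2$. Therefore

$$E(z)\ \ge\ \sum_{i\in P}\big[c(z_i-s_i)^2+\epsilon z_i^2\big]\ \ge\ gp,$$

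because each summand has minimum $c\epsilon/(c+\epsilon)=g$.

**(ii) The equality case gives an improving exchange.** The $b$ arcs of $2r$ consecutive vertices contain $r$ starting pairs on average. Shifting an arc by one vertex changes its count by at most one, so a scan finds an arc containing exactly $r$. Remove $x_j^-$ at those $r$ vertices, and add $x_j^+$ at the other $r$ vertices of the arc. After this $r$-exchange, $P$ is the arc and all its signs are $+1$.

Number the cycle $0,\dots,b-1$ so that $P=\{1,\dots,2r\}$. Let $y_0,\dots,y_r$ be the equality sequence of Lemma 3.2 for $m=c$. Set $z_k=z_{2r+1-k}=1-y_k$ for $0\le k\le r$, and $z=0$ elsewhere. Since $y_0=1$, this vector vanishes outside $P$. The middle edge of the arc contributes nothing, so

$$\mathcal E(S)\le E(z)=2\sum_{k=1}^r\big[t(y_{k-1}-y_k)^2+cy_k^2\big]=2ch_c(1-y_r^2)<2ch_c .$$

Condition (2) says precisely that $2ch_c<2rg=gp$.

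**(iii) Half the budget reaches the optimum.** Since $C\mathbf 1=\delta\mathbf 1$, the batch $\{x_1^+,\dots,x_b^+\}$ is optimal by Corollary 2.2. It shares exactly $b/2$ rows with the start, and it is improving because $g>0$.

**(iv) The bounds have the same order.** By (iii), $r_*\le b/2$. If $r_*<b/2$, then (i) gives $\sqrt t<2\sqrt K\,r_*$. The right side of (2) is at most $2\sqrt{ct}/g$, so $r=1+\lfloor\sqrt{ct}/g\rfloor$ satisfies (2). Together with $r_*\ge1$, these facts give

$$\min\Big\{\frac b2,\ \frac{1+\sqrt t}{1+2\sqrt K}\Big\}\ \le\ r_*\ \le\ \min\Big\{\frac b2,\ 1+\frac{\sqrt{ct}}g\Big\}.$$

The constants $K$, $c$ and $g$ depend only on $a$ and $\delta$. □

The weighted version follows as well, because $E(z)$ is nondecreasing in every edge weight. For weights in $[w_{\min},w_{\max}]$ with $w_{\min}>0$, part (i) holds with $tw_{\min}$ in place of $t$, and part (ii) holds with $tw_{\max}$.

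## 4 CONCLUSION

In a paired design with $\delta<a$, every singly purchased pair earns the same gain, and all other dependence on the batch lies in a nonnegative energy. Nonnegativity gives the global optimum. On a cycle, one completed square bounds the energy from below and supplies the test vector that bounds it from above.

## A HIDDEN LABELS

The proof above is complete when the pair labels are known. Anonymous (2026) also treats inputs consisting of $q$ and the candidate rows, shuffled and multiplied by unknown signs. There, the pairs are first recovered by a matching, and the bounded exchange is obtained when $a$ is not an eigenvalue of $C$. The eigenvector used in that paper's Theorem 4.3 suffices without the matching and without that condition. As there, we count an eigendecomposition as a polynomial-time step.

**Proposition A.1 (Algorithms without pair recovery).** *Suppose $\delta<a$ is a simple eigenvalue of $C$ with a sign eigenvector $s$. Then an optimal batch can be computed from the unlabelled input in polynomial time. For cycles, given the starting batch, so can an improving $r$-exchange under the hypotheses of Theorem 3.1(ii).*

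*Proof.* Negating a row does not affect the risk. Since $\langle x_j^\pm,q\rangle=\sqrt{a/b}>0$, we can restore the original orientations. Up to a permutation, the Gram matrix of the rows is then

$$G=\begin{pmatrix}aI+C&aI-C\\ aI-C&aI+C\end{pmatrix}.$$

It maps $(y,y)$ to $2a(y,y)$ and $(z,-z)$ to $2(Cz,-Cz)$. Its lowest eigenspace is therefore spanned by $(s,-s)$. The signs of a lowest eigenvector split the rows into the two one-per-pair batches with signs $s$ and $-s$. Both are optimal by Corollary 2.2.

For a cycle, these two classes are $\{x_j^+\}$ and $\{x_j^-\}$. Either may be called the plus class, since negating all the $v_j$ preserves $C$. Distinct rows within a class have inner product $C_{ij}$, which is nonzero exactly on the cycle edges. We can thus list the $b$ arcs of $2r$ rows in each class.

For each of the $b^2$ choices of a plus arc $A^+$ and a minus arc $A^-$, form $(S_0\cup A^+)\setminus A^-$, where $S_0$ is the starting batch. One of these sets is the batch built in the proof of Theorem 3.1(ii). Among those that are $r$-exchanges of $S_0$, return one of least risk. □
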